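\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{An elementary proof of the co-adaptive learning guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In co-adaptive learning, a decoder $\A$ and an encoder $\B$ adjust to each other while $\B$ tries to carry out a task. \citet{rabadi2016} gave a condition on the observed loss under which, with high probability, such a pair does better than an encoder working through a fixed decoder. That argument rests on the Kontorovich--Ramanan inequality for dependent sequences, which in turn is proved by a linear programming inequality or by a maximal coupling. We give a short, self-contained proof that needs none of these. The original statement can be read with the competing encoder chosen either online or in hindsight. We prove both versions, with less than half the original margin, and show by an example that their definitions cannot be mixed. In the online version, no mixing coefficient is needed.
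\end{abstract}

\section{Introduction}

A person who operates a prosthesis through a brain-computer interface is one of two learners in a loop. The person, $\B$, learns which signals to produce, and the interface, $\A$, learns how to read them. Adapting the decoder during use can work well in experiments \citep{orsborn2014}, and the joint choice of encoder and decoder has been analyzed for the squared loss \citep{merel2015}. For general losses and dependent intentions, \citet[Theorem~2]{rabadi2016} gave a sufficient condition for co-adaptation to beat a fixed decoder: the observed loss should fall below the expected minimal loss of the fixed decoder by a certain margin.

Nearly all of the work behind that theorem is done by Theorem~1.1 of \citet{kr2008}. They bound the increments of a martingale by proving a linear programming inequality over a finite alphabet, pass to countable alphabets by approximation, and then apply the Hoeffding--Azuma inequality. \citet{kontorovich2006} shortened the linear programming step to two inductions. A second route bounds the increments by coupling, in the tradition of \citet{samson2000} and \citet{marton2003}; see \citet{chazottes2007}, \citet{paulin2015} and \citet{kr2016}. To reach the coefficients used here, that route calls on the maximal coupling theorem of \citet{goldstein1979}.

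Our proof keeps only the Hoeffding--Azuma step, which we prove as well. Two observations replace the rest. If the competing encoder learns online, the expected minimal loss is already conditioned on the past, so the dependence between rounds never has to be estimated. If it is chosen in hindsight, we minimize its total loss over one intention at a time. This splits the loss into pieces, each controlled by a single mixing coefficient.

The closest precedent for the second observation is the argument of \citet{kontorovich2006}, which repeatedly subtracts constants from sections of a function. A splitting of the same type is implicit there. Writing one down directly removes the two inductions, the auxiliary norms and the approximation by finite alphabets. Minimizing over a single coordinate is also a familiar device in the entropy method \citep{blm2013}. The concentration bound that we obtain, including its constant, is already known from the coupling route. Our contribution is the shorter argument.

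\subsection{Formalization of the comparison} \label{sec:formal}

Let $\Y$ be a space of intentions and outputs, and let $\Z$ be a feature space. Encoders are taken from a set $\G$ of maps $\Y \to \Z$, and decoders from a set $\Hs$ of maps $\Z \to \Y$. The loss is a function $L_\B : \Y \times \Y \to \R$. The intentions $Y = (Y_1, \dots, Y_T)$ are random, with an arbitrary joint law, and we write $Y_i^j = (Y_i, \dots, Y_j)$. In round $t$ the co-adaptive pair outputs $\hat{y}_t = h_t \circ g_t(\hat{y}_{t-1})$. Nothing is assumed about how it selects $g_t$ and $h_t$.

Now fix a decoder $\tilde{h} \in \Hs$ and an initial output $\tilde{y}_0$. A sequence of encoders $g' \in \G^T$ has outputs and total loss
\[
\tilde{y}_t = \tilde{h} \circ g'_t(\tilde{y}_{t-1}),
\qquad
\psi_{g'}(y) = \sum_{t=1}^T L_\B(\tilde{y}_t, y_t) \quad (y \in \Y^T).
\]
Let $\psi$ be the total loss of the competitor, that is, of the encoder that works through $\tilde{h}$. Co-adaptation outperforms the fixed decoder when the regret
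\[
R_T = \sum_{t=1}^T L_\B(\hat{y}_t, Y_t) - \psi
\]
is negative. Two ways of choosing $g'$ appear in \citet{rabadi2016}, and each has its own expected minimal loss $\varepsilon_t$.

\paragraph{Online.} An arbitrary rule, possibly an optimal one, selects $g'_t$ as a function of the history $Z_t$ of earlier intentions, encoders and outputs. Thus $Z_t$ carries the same information as $Y_1^{t-1}$. Here $\psi = \sum_t L_\B(\tilde{y}_t, Y_t)$ and
\begin{equation} \label{eq:online}
\varepsilon_t = \inf_{g \in \G} \E\big[ L_\B(\tilde{h} \circ g(\tilde{y}_{t-1}), Y_t) \,\big|\, Z_t \big].
\end{equation}
This is the selection rule, and the formula for $\varepsilon_t$, given in the original proof.

\paragraph{In hindsight.} Here $\psi = \inf_{g' \in \G^T} \psi_{g'}(Y)$, as in the original definition of the regret. We take this infimum to be finite, as it is whenever it is attained or the loss is nonnegative. The number $\varepsilon_t$ is the expected loss of a minimizing sequence in round $t$. We will use only that
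\begin{equation} \label{eq:hindsight}
\sum_{t=1}^T \varepsilon_t \le \E[\psi],
\end{equation}
so $\varepsilon_t$ may also be the expectation of the smallest loss attainable in round $t$.

\subsection{Assumptions} \label{sec:assumptions}

We keep the two assumptions of \citet{rabadi2016}.
\begin{enumerate}
\item The set $\Y$ is countable.
\item Every $\psi_{g'}$ is $\ell_\B$-Lipschitz for the Hamming metric, where $\ell_\B > 0$. That is, changing one coordinate of $y$ changes $\psi_{g'}(y)$ by at most $\ell_\B$.
\end{enumerate}

\subsection{Preliminaries}

Dependence between the intentions is measured by
\[
\bar{\eta}_{tj} = \sup_{x, w, w'} \big\| \Law\big(Y_j^T \mid Y_1^t = (x,w)\big) - \Law\big(Y_j^T \mid Y_1^t = (x,w')\big) \big\|_{\mathrm{TV}} \qquad (t < j).
\]
Here $\Law$ denotes a conditional law, and the supremum is over those $x \in \Y^{t-1}$ and $w, w' \in \Y$ for which both conditioning events have positive probability. Put
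\[
M_T = \max_{1 \le t \le T} \Big( 1 + \sum_{j=t+1}^T \bar{\eta}_{tj} \Big).
\]

We use two immediate facts. First, an infimum of $\ell$-Lipschitz functions, if finite, is $\ell$-Lipschitz: for $y$ and $y'$ differing in one coordinate, take the infimum over $f$ in $f(y) \le f(y') + \ell$. Second, if $P$ and $Q$ are laws on a countable set and $0 \le f \le \ell$, then
\begin{equation} \label{eq:tv}
\E_P[f] - \E_Q[f] \le \ell \sum_u \big(P(u) - Q(u)\big)_+ = \ell \, \|P - Q\|_{\mathrm{TV}}.
\end{equation}

Our only other tool is the classical inequality of \citet{hoeffding1963} and \citet{azuma1967}. We include its standard proof.

\begin{lemma} \label{lem:azuma}
Let $\F_0 \subseteq \dots \subseteq \F_T$ be $\sigma$-fields, let $c > 0$, and let $0 < \delta < 1$. Suppose that each $X_t$ is $\F_t$-measurable and that its conditional law given $\F_{t-1}$ is supported in an interval of length $c$, which may depend on the past. Then, with probability at least $1 - \delta$,
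\[
\sum_{t=1}^T \big( \E[X_t \mid \F_{t-1}] - X_t \big) \le c \sqrt{\frac{T}{2} \log \frac{1}{\delta}}.
\]
\end{lemma}

\begin{proof}
Call the summands $D_t$, and let $\phi(\lambda) = \log \E[e^{\lambda D_t} \mid \F_{t-1}]$. Then $\phi(0) = \phi'(0) = 0$, and $\phi''(\lambda)$ is the variance of $D_t$ under its conditional law reweighted in proportion to $e^{\lambda D_t}$. A law on an interval of length $c$ has variance at most $c^2/4$, so $\phi(\lambda) \le \lambda^2 c^2 / 8$. Successive conditioning gives $\E[e^{\lambda \sum_t D_t}] \le e^{T \lambda^2 c^2/8}$. For $s > 0$, Markov's inequality with $\lambda = 4s/(Tc^2)$ yields $\Pr[\sum_t D_t > s] \le e^{-2s^2/(Tc^2)}$. Choose $s$ to make the right side equal to $\delta$.
\end{proof}

\section{Theoretical analysis of the comparison with a fixed decoder}

The condition of \citet[Theorem~2]{rabadi2016} is
\begin{equation} \label{eq:original}
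\sum_{t=1}^T L_\B(\hat{y}_t, Y_t) + \ell_\B M_T \sqrt{2T \log \frac{2}{\delta}} < \sum_{t=1}^T \varepsilon_t.
\end{equation}
It implies condition \eqref{eq:condition} below, so the following theorem contains the original guarantee. Since the observed loss is random, the guarantee is that the event ``the condition holds and $R_T \ge 0$'' has probability at most $\delta$.

\begin{theorem} \label{thm:main}
Make the assumptions of Section~\ref{sec:assumptions}, let $0 < \delta < 1$, and take either scenario of Section~\ref{sec:formal}. With probability at least $1 - \delta$, we have $R_T < 0$ whenever
\begin{equation} \label{eq:condition}
\sum_{t=1}^T L_\B(\hat{y}_t, Y_t) + \ell_\B M_T \sqrt{\frac{T}{2} \log \frac{1}{\delta}} < \sum_{t=1}^T \varepsilon_t.
\end{equation}
In the online scenario, $M_T$ may be replaced by $1$.
\end{theorem}

\begin{proof}
Since $M_T \ge 1$, it suffices to show that, with probability at least $1 - \delta$,
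\begin{equation} \label{eq:goal}
\sum_{t=1}^T \varepsilon_t - \psi \le c \sqrt{\frac{T}{2} \log \frac{1}{\delta}},
\end{equation}
where $c = \ell_\B$ online and $c = \ell_\B M_T$ in hindsight. We apply Lemma~\ref{lem:azuma} with $\F_t = \sigma(Y_1^t)$ and $\F_0$ trivial. To check its hypothesis, fix $t$ and a history $Y_1^{t-1} = x$ of positive probability.

\medskip
\emph{Online.} Take $X_t = L_\B(\tilde{y}_t, Y_t)$. The history determines $g'_1, \dots, g'_t$, and hence $\tilde{y}_t$. For a fixed sequence $g'$ beginning with these encoders, only the $t$-th term of $\psi_{g'}(y)$ involves $y_t$. By Assumption~2, the values of $L_\B(\tilde{y}_t, \cdot)$ therefore lie in an interval of length $\ell_\B$. Also $\E[X_t \mid \F_{t-1}] \ge \varepsilon_t$, because $g'_t$ is one of the candidates in \eqref{eq:online}. As $\sum_t X_t = \psi$, the lemma gives \eqref{eq:goal}.

\medskip
\emph{In hindsight.} Take $X_t = \E[\psi \mid \F_t]$. As an infimum of the functions $\psi_{g'}$, the function $\psi$ is $\ell_\B$-Lipschitz on $\Y^T$, and in particular bounded. Minimize over the remaining intentions one at a time:
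\[
f_t(y_t, \dots, y_T) = \psi(x, y_t, \dots, y_T),
\qquad
f_{j+1} = \inf_{y_j \in \Y} f_j \quad (t \le j \le T).
\]
Each $f_j$ is an $\ell_\B$-Lipschitz function of $y_j^T$ alone, and $f_{T+1}$ is constant. So $f_j - f_{j+1}$ is a function of $y_j^T$ with values in $[0, \ell_\B]$.

Let $w$ and $w'$ be possible values of $Y_t$ after the history $x$, and let $\E_w$ denote expectation given $Y_1^t = (x, w)$. Telescoping, and applying \eqref{eq:tv} to the two conditional laws of $Y_j^T$, we get
\[
\E_w[\psi] - \E_{w'}[\psi]
= \sum_{j=t}^T \big( \E_w[f_j - f_{j+1}] - \E_{w'}[f_j - f_{j+1}] \big)
\le \ell_\B \Big( 1 + \sum_{j=t+1}^T \bar{\eta}_{tj} \Big)
\le \ell_\B M_T.
\]
Thus, given the history, $X_t$ lies in an interval of length $\ell_\B M_T$. The sum in the lemma equals $\E[\psi] - \psi$, so the lemma and \eqref{eq:hindsight} give \eqref{eq:goal}.
\end{proof}

The hindsight argument uses only \eqref{eq:hindsight} and the Lipschitz property of $\psi$. It therefore covers any other competitor with those two properties, such as the sequence of encoders that is best in expectation. Applied to $\psi$ and $-\psi$, it shows that every $\ell_\B$-Lipschitz $\psi$ satisfies
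\[
\Pr\big[\, |\psi - \E[\psi]| > s \,\big] \le 2 \exp\Big( \frac{-2s^2}{T \ell_\B^2 M_T^2} \Big) \qquad (s > 0),
\]
which implies Theorem~1.1 of \citet{kr2008}.

The online argument also allows the output $\tilde{y}_t$ to be noisy, provided that $L_\B$ changes by at most $\ell_\B$ when either argument is changed. In that case, include the noise in the expectation \eqref{eq:online} and use Lemma~\ref{lem:azuma} with $\F_t = \sigma(Z_{t+1})$ and $c = 2\ell_\B$. The resulting margin, $\ell_\B \sqrt{2T \log(1/\delta)}$, is still smaller than the one in \eqref{eq:original}.

Finally, the two scenarios have to be kept apart. If the original statement is read as pairing the hindsight regret with the online quantity \eqref{eq:online}, then it is false. Let $\Y = \Z = \{0, \frac12, 1\}$ and $L_\B(u, y) = (u - y)^2$, and let the $Y_t$ be independent and uniform on $\{0, 1\}$. Then $\ell_\B = M_T = 1$. Let $\G$ consist of the constant maps $0$ and $1$, let $\tilde{h}$ be the identity, and let every $h_t$ be the constant map $\frac12$. The co-adaptive loss is $T/4$, and \eqref{eq:online} gives $\varepsilon_t = \frac12$. Hence \eqref{eq:original} always holds once $T > 32 \log(2/\delta)$. Yet the choice $g'_t \equiv Y_t$, made in hindsight, has zero loss, so $R_T = T/4 > 0$ with probability one. The step of the original proof that fails under this reading is the infimum over $g'$, which is taken in a bound that holds with high probability only for each $g'$ separately.

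\section{Conclusion}

The guarantee for co-adaptive learning follows from one application of the Hoeffding--Azuma inequality. Against an online competitor, it is applied to the losses themselves, and the result holds however strongly the intentions depend on one another. Against a competitor chosen in hindsight, it is applied to the conditional expectations of the total loss, and a telescoping sum produces the factor $M_T$. As with the original theorem, using the condition in practice requires a lower bound on $\sum_t \varepsilon_t$. In the online scenario, it no longer requires an estimate of the mixing coefficients.

\end{document}
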